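\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Mixing Tree Predictors for Sources with Large and Infinite Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study prediction of the next letter of an i.i.d. source whose
distribution is unknown and whose alphabet is large or infinite. Ryabko
and Astola applied the Laplace rule at every vertex of a code tree and
proved that the redundancy at time $t$ tends to 0 if the average codeword
length $L$ is finite. Under the same condition we construct a predictor
whose redundancy is within $O(\sqrt{L/t}\,\ln^4t)$ of that of their
scheme with the best vertex rule, chosen with knowledge of the source.
The bound is uniform over codes and sources, and the power of $t$ is
optimal. It follows from a general theorem: any countable list of tree
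predictors can be mixed, at the same time $t$, at a cost of
$O(t^{-1}\ln^4t)$ per bit of the index. This theorem also extends the
competitive rate $t^{-2/3}$ for large alphabets to an unknown grouping of
the letters.
\end{abstract}

\section{Introduction}

Laplace's rule of succession estimates the probability of a letter by
adding one to its count and normalizing. In data compression such a
predictor drives an arithmetic coder. The expected excess code length for
the letter $x_{t+1}$ is then the expected Kullback--Leibler divergence
between the source $p$ and the prediction made from $x_1\ldots x_t$. This
quantity is called the redundancy of the predictor $\gamma$ at time $t$
and is denoted by $r^t(p\|\gamma)$.

The Laplace rule is not defined for an infinite alphabet. Ryabko and
Astola \cite{RA} placed the letters at the leaves of the tree of a prefix
code and used the rule separately at each vertex. They proved that the
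redundancy tends to 0 whenever the average codeword length is finite, and
noted that any other rule may be used at the vertices. Which rule is best
depends on the source, and the choice can change the order of the
redundancy.

Three lines of work bear on this result. The first concerns consistency
and worst-case rates. No code is universal for all sources on an infinite
alphabet \cite{Ki,GPM}, but finite divergence from a known distribution
is enough for consistency \cite{BGM}. For classes defined by an envelope
$p(a)\le f(a)$, minimax rates and nearly adaptive codes are known
\cite{BGG,AJOS,BBG}. These rates describe the total redundancy of the
worst source in a class.

The second line compares a predictor, source by source, with an oracle
that knows $p$ up to a permutation of the alphabet $A$. Orlitsky and
Suresh \cite{OS} obtained an excess of $t^{-1/2}$ and a lower bound of
$t^{-2/3}$, both up to logarithms. Han, Niles-Weed, Shen and Wu
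\cite{HNSW} attained $O(t^{-2/3}\ln^{14}(t|A|))$ for a Poisson sample
size. This oracle makes no use of a code or of any other structure of the
alphabet.

The third line is the mixing of predictors $\gamma_j$ with weights
$\omega_j$. For the total redundancy this costs $\ln(1/\omega_j)$, as in
twice-universal coding \cite{Ry}. For the redundancy at time $t$ the
general method \cite{Ca,Ya} sets aside $n$ letters and gives
\begin{equation}\label{hold}
r^t(p\|\gamma)\le r^{t-n}(p\|\gamma_j)+\frac{\ln(1/\omega_j)}{n+1}.
\end{equation}
The loss of $n$ letters matters on an infinite alphabet. If
$r^t(p\|\gamma_j)=t^{-\alpha}$ with $0<\alpha<1$, the best $n$ leaves an
excess of order $t^{-(1+\alpha)/2}$. Mixing without this loss is known
for least-squares estimators in Gaussian regression \cite{LB}.

In this paper we show that tree predictors, with arbitrary rules at the
vertices, can be mixed with no loss of letters and with an excess of
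order $t^{-1}\ln^4t$ (Theorem 1). For general predictors this is false.
We give two applications. For a large alphabet we compete with an oracle
that knows $p$ up to permutations inside $m$ groups of letters, although
the groups are unknown to us. The excess is $(m/t)^{2/3}$ plus the cost
of naming the groups, up to logarithms (Theorem 2). The oracle of
\cite{OS,HNSW} is the case $m=1$. For an infinite alphabet we replace the
limit in \cite{RA} by a uniform bound on the excess over the best vertex
rule (Theorem 3). All three bounds are optimal up to logarithmic factors.
We do not determine these factors, and the predictors of Theorems 2 and 3
are not computationally efficient.

The method is to learn along the vertices of the tree instead of along
time. The closest idea we know is the reduction of filtering to on-line
prediction by unbiased estimates of the loss \cite{WOW}. Our two weight
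updates come from \cite{Vo} and \cite{CMS}. Polynomial approximation is a
standard way to cover a set of mixtures \cite{GV}. In Theorem 2 we follow
\cite{HNSW} in comparing the oracle with a rule that treats the letters
separately, and we use an inequality from \cite{HN}.

\section{Definitions and Preliminaries}

The alphabet $A$ is finite or countable, $|A|\ge2$, and all sources are
i.i.d. A predictor $\gamma$ assigns to each word $x_1\ldots x_t$
nonnegative numbers $\gamma(a|x_1\ldots x_t)$, $a\in A$, with sum at most
1. Its redundancy is
\[
r^t(p\|\gamma)=E\sum_{a\in A}p(a)\ln\frac{p(a)}{\gamma(a|x_1\ldots x_t)}.
\]
Normalizing the sum to 1 can only reduce it. Throughout, $t\ge3$ and
$T=t+1$. The letter $C$ denotes absolute constants that may change from
line to line, and $C_0,C_1,C_2$ are fixed, sufficiently large absolute
constants. We write $D(\cdot\|\cdot)$ for the divergence, identifying a
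binary distribution with the probability of 1.

Let $\Gamma$ be a rooted tree whose leaves are the letters. Each internal
vertex $\lambda$ has two sons, $\lambda0$ and $\lambda1$. Let
$A_\lambda\ne\emptyset$ be the set of letters below $\lambda$, let
$p(\lambda)$ be its probability, and let $\nu^t(\lambda)$ be the number
of letters of $x_1\ldots x_t$ that lie in it. Put
$\phi_\lambda=p(\lambda1)/p(\lambda)$. Sums over $\lambda$ run over the
internal vertices.

A {\it tree predictor} $h$ is a family of functions $h_\lambda(y,z)$ with
values in $(0,1)$. They are arbitrary and may depend on $t$. At $\lambda$
the predictor gives probability
$h_\lambda(\nu^t(\lambda1),\nu^t(\lambda0))$ to the son $\lambda1$ and
the rest to $\lambda0$. The probability of a letter is the product along
its path. If every $h_\lambda$ is the same rule $h$, we write $h_\Gamma$.

Binary trees are no restriction. In the tree of a prefix code we contract
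the vertices with one son and replace a vertex with $\sigma$ sons by a
chain of $\sigma-1$ binary vertices. The predictor $L_\Gamma$ of
\cite{RA} is then the tree predictor with
$h_\lambda(y,z)=(y+1)/(y+z+\sigma')$, where $\sigma'$ sons remain in the
chain. The average depth $L=\sum_\lambda p(\lambda)\ge1$ is at most
$\sigma-1$ times the average length of a $\sigma$-ary code. The main
theorem of \cite{RA} says that $r^t(p\|L_\Gamma)\to0$ when this length is
finite.

We use two known facts. After $n-1$ letters of a binary source, the
Laplace rule has redundancy at most $1/n$ \cite[Lemma 2]{RA}. By
Bernstein's inequality, a binomial count $\nu$ with mean $\theta$
satisfies
\begin{equation}\label{root}
\Pr\{|\sqrt\nu-\sqrt\theta|>x\}\le2e^{-x^2/C}.
\end{equation}

\section{The mixing scheme}

A small example shows the idea. Let the root separate $\{a_1,a_2\}$ from
$a_3$, let a second vertex separate $a_1$ from $a_2$, and let
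$x_1\ldots x_4=a_1a_3a_1a_2$. The prediction at the second vertex matters
only if $x_5\in\{a_1,a_2\}$. In that case the root counts in
$x_1\ldots x_5$ are 4 and 1, whichever of the two letters $x_5$ is. So we
can test any rule at the root by deleting each of the five letters in
turn and predicting its branch from the other four. The Laplace rule
scores $(2/3)^4(1/6)$, and the constant rule $1/2$ scores $(1/2)^5$. Such
scores can set the weights of the rules at the second vertex, where the
whole sample is still available.

In general, order the internal vertices level by level and put
$n_\lambda=\nu^T(\lambda)$ and $Y_\lambda=\nu^T(\lambda1)$. These counts
include the letter to be predicted. A {\it strategy} visits the vertices
in order. At $\lambda$ it knows $Y_\mu$ for all earlier $\mu$, and hence
$n_\lambda$. It chooses a function
$q_\lambda:\{0,\ldots,n_\lambda-1\}\to(0,1)$ and is then told
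$Y_\lambda$.

Every strategy defines a predictor. Given $x_1\ldots x_t$ and $\lambda$,
suppose that $x_T\in A_\lambda$. This determines all earlier $Y_\mu$,
because either $\mu$ is an ancestor of $\lambda$ or $A_\mu$ is disjoint
from $A_\lambda$. So it determines $q_\lambda$, and we give probability
$q_\lambda(\nu^t(\lambda1))$ to the son $\lambda1$. A tree predictor
corresponds to the strategy $q_\lambda(y)=h_\lambda(y,n_\lambda-1-y)$.

Now let tree predictors $h^1,h^2,\ldots$ have positive weights $\omega_j$
with sum 1. Put $\Lambda=\lceil C_0\ln T\rceil$. We describe one step of
our strategy and drop the index $\lambda$. For $0\le y<n$ define the
following quantities, all of which depend on $y$:
\[
s=\min\{y+1,n-y\},\qquad \bar q=\frac{y+1}{n+1},\qquad
\rho=\sqrt{s/\Lambda},
\]
\[
I=\{u\in[0,1]:\ (n+1)|u-\bar q|\le\sqrt{\Lambda s}+\Lambda\}.
\]
Let $q_j(y)$ be the point of $I$ nearest to $h^j_\lambda(y,n-1-y)$. Call
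$y$ {\it outer} if $s<100\Lambda$ and {\it inner} otherwise. The strategy
carries several probability vectors $(v_j)$ from vertex to vertex, each
starting from $(\omega_j)$.

{\it Outer values.} The type of an outer $y$ consists of $s$ and of
whether $y+1\le n-y$. A type occurs at most once at a vertex, and each
type has its own vector $(v_j)$. With $\eta_0=1/(211\Lambda)$, define
$q(y)$ by
\begin{equation}\label{outer}
(1-q(y))^{\eta_0(n-y)}=\sum_jv_j(1-q_j(y))^{\eta_0(n-y)}.
\end{equation}
When $Y$ is revealed, multiply $v_j$ by $\exp(-\eta_0S_y(q_j(y)))$ and
normalize, where
\[
S_y(u)=-(y+1)\one\{Y=y+1\}\ln u-(n-y)\one\{Y=y\}\ln(1-u).
\]

{\it Inner values.} All inner values share one more vector $(v_j)$, and
$q(y)=\sum_jv_jq_j(y)$. Here the score $S_y$ is too noisy, because it
contains the difference $\one\{Y=y+1\}-\one\{Y=y\}$ with a large
coefficient. We replace this difference by a wider one with almost the
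same mean. Let $w$ be the largest power of 2 not exceeding
$\max\{1,\rho/(2\Lambda)\}$, and put
\[
\tau_i=\prod_{|l|\le\Lambda,\ l\ne i}\frac{1/w-l}{i-l},\qquad
U_y=\sum_{0<|i|\le\Lambda}\tau_i\bigl(\one\{Y=y+iw\}-\one\{Y=y\}\bigr),
\]
\[
G_j=\sum_{y\ {\rm inner}}\frac{q_j(y)-q(y)}{q(y)(1-q(y))}
\Bigl[(y+1)(1-q(y))U_y+(n+1)(\bar q-q(y))\one\{Y=y\}\Bigr].
\]
Replace $v_j$ by $v_j(1+\eta G_j)$, where $\eta=1/(C_1\Lambda^4)$. The
sum of the weights stays 1 because $\sum_jv_jG_j=0$. The proof shows that
they stay positive.

\textbf{Theorem 1.} Let $\gamma$ be the predictor just described. For
every tree, every source $p$ and every $j$,
\begin{equation}\label{t1}
r^t(p\|\gamma)\le r^t(p\|h^j)+C\,\frac{\ln(1/\omega_j)\ln^4t+1}{t}.
\end{equation}

The {\it proof} is given in the Appendix.

\textbf{Comment.} A term of order $t^{-1}\ln(1/\omega_j)$ is unavoidable:
take as predictors the $2^J$ sources of Lemma 4 in the Appendix, with
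equal weights.

Some restriction on the predictors is also necessary. Let $\mathbb F$ be
a field with $k$ elements and $A=\mathbb F^2$. For $j=0,1$ consider the
uniform distributions on the graphs of the polynomials $jx^t+P(x)$ with
$\deg P<t$. Fix $t$ and let $k\to\infty$. With probability $1-O(1/k)$ the
sample has distinct abscissas, and a predictor that knows $j$ finds the
source by interpolation. If it predicts uniformly otherwise, its
redundancy tends to 0. Under the uniform prior on $(j,P)$, however, such
a sample leaves two equally likely graphs with only $t$ common points. So
every predictor has average redundancy at least $\ln2-o(1)$, and the two
predictors cannot be mixed.

\textbf{Corollary.} For each tree there is one predictor whose redundancy
exceeds that of every computable tree predictor $h$ by at most
$C_h\,t^{-1}\ln^4t$, where $C_h$ does not depend on the source. This
covers the scheme of \cite{RA} with the Laplace rule and with every
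rational add-constant rule.

\section{The large and infinite alphabet}

First let $A$ be finite and put $\ell=\ln(t|A|)$. For a partition $g$ of
$A$, let $\mathcal M(p,g)$ be the set of sources obtained from $p$ by
permuting letters inside the parts. The number
\[
r^t_g(p)=\inf_\gamma\ \max_{p'\in\mathcal M(p,g)}r^t(p'\|\gamma)
\]
is the least redundancy that can be guaranteed by someone who knows $g$
and the list of probabilities in each part. The infimum is over all
predictors. Refining $g$ can only reduce it.

\textbf{Theorem 2.} Let a set of partitions be given, with positive
weights $\omega(g)$ of sum at most 1. There is a predictor $\gamma$ such
that, for every source and every $g$ in the set with $m\le t$ parts,
\[
r^t(p\|\gamma)\le r_g^t(p)+C\ell^7\Bigl(\frac mt\Bigr)^{2/3}
+C\,\frac{\ln(1/\omega(g))\ln^4t}{t}.
\]
Conversely, let $g$ have $m\le t/(C\ell)$ parts, each with at least
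$(t/m)^{1/3}$ letters. Then the redundancy of any predictor exceeds
$r^t_g(p)$ by at least $(m/t)^{2/3}/(C\ell^{1/3})$ for some $p$.

The {\it proof} is given in the Appendix.

\textbf{Comment.} Order the letters, for instance by their codewords, and
give weight $(2|A|)^{-m}$ to every partition into $m$ intervals. The last
term is then absorbed by the previous one. Thus, up to logarithms,
nothing is lost by knowing neither the intervals nor their number. The
case $m=1$ gives the rate of \cite{HNSW}, here for a fixed sample size.

We turn to an infinite alphabet with a prefix code $c$. A bound on the
average length does not make the redundancy uniformly small. Consider the
Elias code, whose words are $1^k0u$ with $k\ge0$ and $u\in\{0,1\}^k$.
Give probability $1/(2k)$ to one word of length $2k+1$ and the rest to
the word 0. The average length is 2. For $k$ much larger than $t$ the
sample almost always consists of zeros, and after this sample some word
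of length $2k+1$ is predicted with probability at most $2^{-k}$. So the
supremum of the redundancy is at least $(\ln2)/2$ for every predictor and
every $t$. The excess over the best vertex rule, in contrast, does tend
to 0 uniformly.

\textbf{Theorem 3.} Let $c$ be a prefix code over a finite code alphabet,
and let $\Gamma$ be its tree. There is a predictor $\gamma_c$ with the
following properties.

(i) For every source with finite average depth $L$ and every $t\ge L$,
\[
r^t(p\|\gamma_c)\le\inf_h r^t(p\|h_\Gamma)+C\sqrt{L/t}\;\ln^4t,
\]
where the infimum is over all rules $h(y,z)$.

(ii) For every source,
$r^t(p\|\gamma_c)\le r^t(p\|L_\Gamma)+Ct^{-1}\ln^4t$.

\noindent Conversely, for the Elias code, any predictor $\gamma$ and any
$t\ge C$, there is a source with $L\le2$ such that
\[
r^t(p\|\gamma)\ge\inf_h r^t(p\|h_\Gamma)+\frac1{C\sqrt t\,\ln t}.
\]

The {\it proof} is given in the Appendix.

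\textbf{Comment.} By (ii), $\gamma_c$ keeps the guarantees of $L_\Gamma$
up to $Ct^{-1}\ln^4t$. By (i), it can be much better. For the Elias code
let $p(1^k0u)$ be proportional to $2^{-(1+\alpha)k}$, $0<\alpha<1$. All
vertices except the $1^k$ split evenly, and of order $t^{1/(1+\alpha)}$
of them have probability of order $1/t$. Each of these is visited exactly
once with probability bounded away from 0, and the Laplace rule then
predicts $1/3$ or $2/3$. So $r^t(p\|L_\Gamma)$ is at least of order
$t^{-\alpha/(1+\alpha)}$. Now take the rule that equals $1/2$ for
$y+z<\sqrt t$ and is the Laplace rule otherwise. By Lemma 1 below its
redundancy is at most
$C\sum_k\min\{t^{-1/2},2^{-\alpha k}\}+L/\sqrt t$. Hence
$r^t(p\|\gamma_c)=O(t^{-1/2}\ln^4t)$ for every $\alpha$.

\textbf{Corollary.} Given a positive distribution $\pi$ on $A$, one can
choose $\gamma_c$ so that, in addition, $r^t(p\|\gamma_c)\to0$ whenever
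$D(p\|\pi)<\infty$, which is the condition of \cite{BGM}.

Indeed, a fixed positive distribution is a tree predictor. Add to the
list, with total weight $1/2$, the distributions that are rational on
finitely many letters and proportional to $\pi$ on the rest. They form a
countable set on which $D(p\|\cdot)$ has infimum 0, and (\ref{t1})
applies.

\section{Appendix}

{\it Proof of Theorem 1.} Write
$b_n(y)=\binom ny\phi^y(1-\phi)^{n-y}$, $\kappa=\phi(1-\phi)$ and
$\varepsilon=T^{-10}$. We have
\begin{equation}\label{id}
n\phi\,b_{n-1}(y)=(y+1)b_n(y+1),\qquad
n(1-\phi)b_{n-1}(y)=(n-y)b_n(y).
\end{equation}
We begin with two lemmas.

\textbf{Lemma 1.} The predictor of any strategy satisfies
\[
T\,r^t=E\sum_\lambda n_\lambda\sum_{y<n_\lambda}
b_{n_\lambda-1}(y)\,D(\phi_\lambda\|q_\lambda(y)),
\]
where $b$ is taken with $\phi=\phi_\lambda$.

{\it Proof.} By the chain rule, the divergence of the prediction from $p$
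is the sum over $\lambda$ of $p(\lambda)$ times the binary divergence at
$\lambda$. This also holds for an infinite tree, because the partial sums
are the divergences on an increasing sequence of finite partitions that
separates the leaves and the infinite paths. Under the expectation,
$p(\lambda)$ may be replaced by $\one\{x_T\in A_\lambda\}$. Given the
earlier $Y_\mu$, this event has probability $n_\lambda/T$. Given the
event as well, $\nu^t(\lambda1)$ has the law $b_{n_\lambda-1}$. $\Box$

For inner $y$ we have $\rho\ge10$ and
$\sqrt{\Lambda s}+\Lambda\le1.1\sqrt{\Lambda s}\le0.11s$. Hence
\begin{equation}\label{near}
\Bigl|\frac u{\bar q}-1\Bigr|,\ \Bigl|\frac{1-u}{1-\bar q}-1\Bigr|
\le\frac{1.1}\rho\le0.11\qquad(u\in I).
\end{equation}
In particular, $nu(1-u)$ and $(y+1)(1-u)$ lie between $s/C$ and $Cs$.

\textbf{Lemma 2.} Let $0\le y<n\le T$, and let $z$ denote an integer.

(a) If $\phi\notin I$, then $b_{n-1}(y)\le\varepsilon\kappa$, and
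$b_n(z)\le\varepsilon\kappa$ for $|z-y|\le\rho$.

(b) If $y$ is inner, then for every $\phi$ we have
$b_n(z)\le Cb_{n-1}(y)+\varepsilon\kappa$ for $|z-y|\le\rho$. Moreover,
some polynomial of degree at most $2\Lambda$ is within
$\varepsilon\kappa$ of $b_n(z)$ for $|z-y|\le\rho/2$.

{\it Proof.} (a) Put $x=|y+1-(n+1)\phi|>\sqrt{\Lambda s}+\Lambda$. Then
$x^2\ge\Lambda(s+x)$ and $n\kappa\le s+x$. The distance of each count in
question from its mean differs from $x$ by at most $\rho+1\le x/2$. By
Bernstein's inequality its probability is at most
$\exp(-x^2/(12(s+x)))\le e^{-\Lambda/12}$. This is enough if
$\kappa\ge T^{-4}$. Otherwise the rarer outcome has expected count below
1, so it must occur at least $\Lambda/2$ times. This has probability at
most $(2T\kappa)^{\Lambda/2}\le\varepsilon\kappa$.

(b) For $\phi\notin I$ use (a) and the zero polynomial. Let $\phi\in I$,
so that $\kappa\ge1/T$. Extend $b_n$ to complex arguments by the gamma
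function. In terms of the digamma function $\psi$,
\[
(\ln b_n)'(\zeta)=\ln\frac\phi{1-\phi}-\psi(\zeta+1)+\psi(n-\zeta+1).
\]
Since $\psi(\zeta)=\ln\zeta+O(1/|\zeta|)$ for ${\rm Re}\,\zeta\ge1$,
(\ref{near}) shows that this is at most $C/\rho$ in modulus on the disc
$|\zeta-y|\le\rho$. On this disc, therefore,
$|b_n(\zeta)|\le Cb_n(y)\le Cb_{n-1}(y)$, where the last step uses
(\ref{id}) and (\ref{near}). By Cauchy's estimate the Taylor polynomial
of degree $2\Lambda$ has error at most
$C2^{-2\Lambda}\le\varepsilon\kappa$ on the disc of radius $\rho/2$.
$\Box$

Fix $j$ and a vertex, and condition on the earlier $Y_\mu$. Then $Y$ has
the law $b_n$. We compare the terms of Lemma 1 in three steps.

{\it Moving $h^j$ into $I$.} If $\phi\in I$, this does not increase the
divergence. Otherwise it increases it by at most
$D(\phi\|\bar q)\le\ln(T+1)$, by convexity, since $q_j(y)$ lies between
the old value and $\bar q$. By Lemma 2(a) the cost at the vertex is at
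most $T^3\varepsilon\kappa$. It is 0 for $n=1$, when $I=[0,1]$.

{\it Outer values.} Put $\alpha=\eta_0(y+1)$ and $\beta=\eta_0(n-y)$. For
$u\in I$,
\[
\alpha(1-u)+\beta u\le\eta_0(2s+\sqrt{\Lambda s}+\Lambda)\le1.
\]
This says that $u^{\alpha-1}(1-u)^{1-\beta}$ is nonincreasing on $I$, so
$u^\alpha$ is a concave function of $(1-u)^\beta$ there. By (\ref{outer})
and Jensen's inequality, $q(y)^\alpha\ge\sum_iv_iq_i(y)^\alpha$. Thus,
for every value of $Y$,
\[
e^{-\eta_0S_y(q(y))}\ge\sum_iv_ie^{-\eta_0S_y(q_i(y))}.
\]
So $S_y(q(y))-S_y(q_j(y))$ is at most $1/\eta_0$ times the increment of
$\ln v_j$. By (\ref{id}) its expectation is
\[
\Delta(y)=n\,b_{n-1}(y)\bigl[D(\phi\|q(y))-D(\phi\|q_j(y))\bigr].
\]

{\it Inner values.} In this step the sums are over inner $y$. If there
are any, then $\Lambda\le T$. Put
\[
\delta(y)=\frac{q_j(y)-q(y)}{q(y)(1-q(y))},\qquad
u(y)=\sqrt s\,\delta(y),\qquad W=\sum_yb_{n-1}(y)u(y)^2.
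\]
Then $|u(y)|\le C\sqrt\Lambda$. If $\phi\in I$, then by (\ref{near}) the
second derivative of $D(\phi\|\cdot)$ on $I$ is at least $n/(Cs)$. Hence
\[
\Delta(y)\le b_{n-1}(y)\bigl[n(\phi-q(y))\delta(y)-u(y)^2/C\bigr].
\]
If $\phi\notin I$, convexity gives this without the last term, and that
term is at most $C\Lambda\varepsilon\kappa$ by Lemma 2(a). By (\ref{id}),
\[
n(\phi-q)b_{n-1}(y)=(y+1)(1-q)\bigl[b_n(y+1)-b_n(y)\bigr]
+(n+1)(\bar q-q)b_n(y).
\]

The $\tau_i$ are Lagrange interpolation coefficients, so
$P(y+1)=\sum_{|i|\le\Lambda}\tau_iP(y+iw)$ for polynomials of degree at
most $2\Lambda$. If $w=1$, then $\tau_1=1$ and the others vanish. If
$w\ge2$, then $\Lambda w\le\rho/2$ and, for $i\ne0$,
\[
|\tau_i|\le\frac{(\Lambda!)^2}
{w\,|i-1/w|\,(\Lambda+i)!\,(\Lambda-i)!}\le\frac2{w|i|}.
\]
In both cases $|\tau_i|\le2/(w|i|)$, and $U_y=0$ unless
$|Y-y|\le\rho/2$. By Lemma 2(b), $EU_y$ is within
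$C\Lambda\varepsilon\kappa$ of $b_n(y+1)-b_n(y)$. It follows that
\begin{equation}\label{mean}
\sum_y\Delta(y)\le EG_j-W/C+CT^3\varepsilon\kappa.
\end{equation}

Write $G_j=\sum_yu(y)K(y,Y)$, where $K$ is $s^{-1/2}$ times the bracket
in the definition of $G_j$. Since $w\ge\rho/(4\Lambda)$,
\[
|K(y,y+iw)|\le C\Lambda^{3/2}/|i|\quad(0<|i|\le\Lambda),\qquad
|K(y,y)|\le C\Lambda^2,
\]
and the other entries vanish. So $\sum_z|K(y,z)|\le C\Lambda^2$. For
fixed $z$, the values of $s$ at the points $y$ with $K(y,z)\ne0$ are
within a factor 2 of each other. Thus $w$ takes at most two values there,
and each $i$ occurs at most twice. So $\sum_y|K(y,z)|\le C\Lambda^2$ as
well. This gives $|G_j|\le C\Lambda^{5/2}$ and $|\eta G_j|\le1/2$. By the
Cauchy--Schwarz inequality and Lemma 2(b),
\[
EG_j^2\le C\Lambda^2\sum_{y,z}u(y)^2|K(y,z)|\,b_n(z)
\le C\Lambda^4(W+T^2\varepsilon\kappa).
\]
Now use $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. For large $C_1$ the negative
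term of (\ref{mean}) absorbs the multiple of $W$ in $\eta EG_j^2$, and
\[
\sum_y\Delta(y)\le\eta^{-1}E\ln(1+\eta G_j)+CT^3\varepsilon\kappa.
\]
The logarithm here is again the increment of $\ln v_j$.

Finally, sum over any finite initial set of vertices and take
expectations. In each weight vector the increments of $\ln v_j$ add up to
at most $\ln(1/\omega_j)$. There are fewer than $200\Lambda$ outer types,
so all the increments contribute at most
\[
(200\Lambda/\eta_0+1/\eta)\ln(1/\omega_j)\le C\Lambda^4\ln(1/\omega_j).
\]
The error terms occur only when $n\ge2$, and then
$\kappa\le\Pr\{0<Y<n\}$. At most $t$ vertices can have $0<Y<n$, so the
errors add up to at most $CT^4\varepsilon$. The terms in Lemma 1 are
nonnegative, so we may pass to the whole tree. This proves Theorem 1.

\medskip
The next two lemmas serve both applications.

\textbf{Lemma 3.} (a) For an integer $1\le M\le t/3$ there is a space $V$
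of functions on $\{0,\ldots,M\}$, of dimension at most
$C\Lambda^{3/2}\sqrt M$, which contains the indicator of 0 and
approximates each $b_n$ with $2M<n\le T$ uniformly within
$\varepsilon\phi$.

(b) For a $k$-dimensional subspace of a Euclidean coordinate space and
$B\ge1$, there is a set of at most $(3BT^5)^k$ positive vectors with the
following property. If $F\ge0$ has norm at most $B$ and distance less
than $T^{-5}$ from the subspace, then $F\le\tilde F\le F+4T^{-5}$
coordinatewise for some $\tilde F$ in the set.

{\it Proof.} (a) Here $s=y+1$ does not depend on $n$. Cut the inner
values into consecutive windows $[y,y+\rho/2]$. There are at most
$C\sqrt{\Lambda M}$ windows. Let $V$ consist of the functions that are
arbitrary on the outer values and polynomial of degree at most $2\Lambda$
on each window, and apply Lemma 2(b).

(b) Take a $T^{-5}$-net of the ball of radius $B$ in the subspace, add
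$2T^{-5}$ to all coordinates, and keep the positive vectors. $\Box$

\textbf{Lemma 4.} Let a source have $J$ disjoint pairs of letters
$(a,a')$ with $p(a')\ge p(a)\ge1/t$. In each pair either move the mass
$\frac14\sqrt{p(a)/t}$ from $a'$ to $a$, or do nothing. Every predictor
has redundancy at least $J/(Ct)$ for one of these $2^J$ sources.

{\it Proof.} A move changes $\sqrt{p(a)}$ by at least $1/(10\sqrt t)$.
The $\chi^2$ bound shows that it changes the law of the sample by at most
$1/8$ in divergence, and so by at most $1/4$ in total variation. Since
$D(p\|q)\ge\sum_a(\sqrt{p(a)}-\sqrt{q(a)})^2$, Assouad's lemma
\cite[Ch.~2]{Ts} gives the claim. $\Box$

\medskip
{\it Proof of Theorem 2.} Fix $g$. Put $\theta_a=Tp(a)$,
$N_a=\nu^t(a)$ and $d(u\|v)=u\ln(u/v)-u+v$. A {\it weight rule} is a
positive function $f_a(y)$ that depends on $a$ only through its part. Let
\[
\mathcal R(f)=E\sum_ad(\theta_a\|f_a(N_a)).
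\]
Put $R=C_0\sqrt\ell$. By (\ref{root}), the event $\mathcal E$ that
$|\sqrt{N_a}-\sqrt{\theta_a}|\le R$ for all $a$ fails with probability at
most $(T|A|)^{-5}$.

{\it Step 1: some weight rule satisfies}
\begin{equation}\label{mf}
\mathcal R(f)\le T\,r_g^t(p)+C\ell^3m^{2/3}t^{1/3}.
\end{equation}
Let $\Phi$ be the table of the numbers of letters with each part and
count. For each nonempty entry, take the conditional expectation, given
$\Phi$, of the average of $\theta$ over its letters. Let $\mu_a$ be this
number for the entry of $a$. Then
\begin{equation}\label{orth}
E\sum_a(\theta_a-\mu_a)\xi_a=0
\end{equation}
whenever $\xi_a$ is a function of $\Phi$, $N_a$ and the part of $a$. The
Bayes predictor for the uniform prior on $\mathcal M(p,g)$ is such a
function. Its redundancy is constant on $\mathcal M(p,g)$ and at most
$r_g^t(p)$. So (\ref{orth}) gives
$E\sum_ad(\theta_a\|\mu_a)\le Tr_g^t(p)$, and then
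\begin{equation}\label{pyth}
\mathcal R(f)\le T\,r^t_g(p)+E\sum_ad(\mu_a\|f_a(N_a)).
\end{equation}

Divide each part into groups according to
$k_a=\lfloor\sqrt{\theta_a}\rfloor$. A part with $z$ nonempty groups has
$\sum\theta_a\ge(z-1)^3/3$. By H\"older's inequality the total number of
nonempty groups is $Z\le Cm^{2/3}t^{1/3}$.

Consider two laws of triples $(k_a,N_a,N'_a)$, independent over $a$.
Under $P$, the counts $N_a,N'_a$ are independent Poisson variables with
mean $\theta_a$. Under $Q$, each letter first draws a new value of
$\theta$ uniformly from the list of its part, and its triple is formed
from that value. For a function $\Psi\ge0$ of the triples that is
symmetric inside the parts, we claim that
\begin{equation}\label{change}
(E_P\Psi)^2\le(C|A|)^Z\,E_Q\Psi^2.
\end{equation}
We use \cite[Theorem 1.2(3) and Corollary 1.3(4)]{HN}. These compare the
law of independent draws from $P_1,\ldots,P_n$, listed in random order,
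with the law of $n$ independent draws from their average. The $\chi^2$
divergence of the first from the second is at most $(1+x)^{1+x}-1$ if all
$\chi^2(P_i\|P_j)\le x$. It is at most $C$ if the $P_i$ are Poisson laws
with means at most 2. Apply this in each group to the sums $N_a+N_a'$,
from which the pairs arise by a fair binomial split. For $k_a\ge1$ we may
take $x=e^{18}$, and for $k_a=0$ the means are below 2. By the
Cauchy--Schwarz inequality, $(E_P\Psi)^2\le C^ZE_{Q'}\Psi^2$, where $Q'$
redraws $\theta$ inside the groups. Up to order, $Q'$ is $Q$ conditioned
on the true group sizes. These sizes are the most probable of at most
$(|A|+1)^Z$ possibilities, and (\ref{change}) follows.

Call a letter {\it near} if $|k_a-\sqrt{N_a}|\le R+1$. Let $f^0_a(y)$ be
the $Q$-mean of its value $\theta$, given that it is near and $N_a=y$.
Put $f_a^0(y)=0$ if this condition is impossible. Under the condition
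$|\sqrt\theta-\sqrt y|\le R+2$, and for $|\xi|\le1/(C_2R^2)$,
\[
\ln E_Qe^{\xi(N'_a-f^0)}
=\ln E_Qe^{(e^\xi-1)(\theta-f^0)}+f^0(e^\xi-1-\xi)\le C_2R^2f^0\xi^2.
\]
Indeed, if $\sqrt y\le2(R+2)$, then $0\le\theta\le CR^2$ and
$E\theta^2\le CR^2f^0$, and we use $e^x\le1+x+x^2$ for $|x|\le1$.
Otherwise $f^0\ge y/4$ and $\theta$ lies in an interval of length
$CR\sqrt y$, and we use Hoeffding's lemma.

Write $f^0_a=f^0_a(N_a)$ and $\zeta=1/(4C_2R^2)$. Put
$\xi_a=\zeta(\mu_a-f^0_a)/(\mu_a+f^0_a)$, or 0 where this is undefined,
and
\[
\ln\Psi=\sum_{a\ {\rm near}}
\bigl[\xi_a(N_a'-f^0_a)-2C_2R^2f^0_a\xi_a^2\bigr].
\]
Conditioning on all $N_a$ and on the set of near letters gives
$E_Q\Psi^2\le1$. The actual law of the counts is $P$ conditioned on
$\sum N_a=t$, an event of probability at least $1/(3\sqrt T)$. So
(\ref{change}) and Jensen's inequality give $E\ln\Psi\le CZ\ell$ under
the actual law.

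In this expectation $N'_a$ may be replaced by $\theta_a$. All letters are
near on $\mathcal E$, so extending the sum to all letters changes the
expectation by at most $C$. Then (\ref{orth}) replaces $\theta_a$ by
$\mu_a$, and we obtain
\[
\frac\zeta2\,E\sum_a\frac{(\mu_a-f^0_a)^2}{\mu_a+f^0_a}\le CZ\ell.
\]
For $f=f^0+1/|A|$ this gives
$E\sum_a(\sqrt{\mu_a}-\sqrt{f_a})^2\le CZ\ell^2$. We have
$d(u\|v)\le C(1+\ln^+(u/v))(\sqrt u-\sqrt v)^2$ and
$\mu_a/f_a\le T|A|$. So (\ref{mf}) follows from (\ref{pyth}).

{\it Step 2: a finite list of weight rules.} Let
$M=\max\{1,\lfloor(t/m)^{2/3}/3\rfloor\}$. A given part and a count $y<M$
contribute $\beta f-\alpha\ln f$ to $\mathcal R(f)$, up to a term free of
$f$. Here, with sums over the part,
\[
\beta=\sum_a\Pr\{\nu^t(a)=y\},\qquad
\alpha=(y+1)\sum_a\Pr\{\nu^T(a)=y+1\}\le T\beta.
\]
By Lemma 3(a), each of the two sums, as a function of the count, is
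uniformly within $\varepsilon$ of $V$. Apply Lemma 3(b) with $B=|A|$ to
both. This gives $\tilde\alpha\ge\alpha$ and $\tilde\beta\ge\beta$. At
$f=\tilde\alpha/\tilde\beta$ the contribution exceeds its infimum by at
most $\tilde\alpha-\alpha+T(\tilde\beta-\beta)\le8T^{-4}$.

For $y\ge M$ put $f=y+1$. At most $t/M$ letters have such counts, and on
$\mathcal E$ each contributes at most $CR^4$. Finally, move each $f_a(y)$
to the nearest point $u$ with $|\sqrt u-\sqrt y|\le R$. This does not
increase the loss on $\mathcal E$. Off $\mathcal E$, each of these two
changes costs at most $d(\theta_a\|N_a+1)\le CT^2$ per letter.

We have obtained a list of at most $\exp(Cm\ell^{5/2}\sqrt M)$ rules that
does not depend on $p$. One of them satisfies (\ref{mf}) with a larger
constant, and all satisfy $|f_a(y)-y|\le B'=C\ell\sqrt M$.

{\it Step 3: passing to tree predictors.} Order $A$ and append one letter
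of probability 0. Take the tree whose vertex $\lambda_a$ separates $a$
(son 1) from all later letters, and put
\[
h_{\lambda_a}(y,z)=\frac{f_a(y)}{f_a(y)+z+1},\qquad
\delta_a(y)=f_a(y)-y.
\]
Let $H(p)$ be the entropy. By Lemma 1 and (\ref{id}),
$T(r^t(p\|h)+H(p))$ is the expected sum over the vertices of
\[
Y\ln\frac{n+\delta_a(Y-1)}{f_a(Y-1)}+(n-Y)\ln\frac{n+\delta_a(Y)}{n-Y}.
\]
Since $\ln(n+\delta)\le\ln n+\delta/n$, this is at most
\[
-Y\ln f_a(Y-1)+\bigl[n\ln n-(n-Y)\ln(n-Y)\bigr]+\delta_a(Y)+2B'Y/n,
\]
where terms with a zero factor are 0. The brackets add up to $T\ln T$,
and $\sum Y/n\le1+\ln T$. Also
$\sum_a\delta_a(Y)\le\sum_af_a(N_a)-t+2B'$ and
$E[Y\ln f_a(Y-1)]=\theta_aE\ln f_a(N_a)$. Therefore
\[
T\,r^t(p\|h)\le\mathcal R(f)+1+2B'(2+\ln T).
\]
The tree is the same for all $g$. Divide $\omega(g)$ equally among the
rules in the list for $g$, normalize the weights, and apply Theorem 1.
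Since $m\sqrt M\le m^{2/3}t^{1/3}$, the upper bound follows.

{\it The converse.} Let $N=\lfloor(t/(16C_0m\ell))^{1/3}\rfloor\ge1$. In
each part give $2N$ letters the probabilities $C_0\ell i^2/t$,
$1\le i\le2N$. Give the remaining mass, which is at least $1/2$, to one
more letter. Apply Lemma 4 to $mN$ pairs of consecutive letters. In each
part the distinct values of $\sqrt{tp(a)}$ remain at least
$\sqrt{C_0\ell}/2$ apart. By (\ref{root}), someone who knows
$\mathcal M(p,g)$ finds the source by rounding $\sqrt{N_a}$, except with
probability $(t|A|)^{-5}$. Mixing the guessed source with the uniform
distribution, taken with weight $t^{-2}$, shows that
$r_g^t(p)\le Ct^{-2}$. Lemma 4 gives redundancy at least $mN/(Ct)$. This
proves Theorem 2.

\medskip
{\it Proof of Theorem 3.} Let $L\le t$ and $1\le M\le t/3$. For
$0\le y,z\le M$ put
\[
F_\lambda(y,z)=\Pr\{\nu^T(\lambda1)=y,\ \nu^T(\lambda0)=z\}.
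\]
Given $\nu^T(\lambda0)=z$, the count $\nu^T(\lambda1)$ is binomial with
$T-z>2M$ trials. Its parameter, multiplied by the probability of the
condition, is at most $E\nu^T(\lambda1)\le Tp(\lambda)$. By Lemma 3(a),
every column of $F_\lambda$ is uniformly within
$\varepsilon Tp(\lambda)$ of $V$. The same holds for the rows. If $\Pi$
is the orthogonal projection on $V$, then in the Euclidean norm
\[
\|F_\lambda-\Pi F_\lambda\Pi\|
\le\|F_\lambda-\Pi F_\lambda\|+\|F_\lambda-F_\lambda\Pi\|
\le2T^2\varepsilon\,p(\lambda).
\]
Set the entry $(0,0)$ to zero, which does not change the distance from
$V\otimes V$, and let $F=\sum_\lambda F_\lambda$. Then
$\|F\|\le TL\le T^2$, and $F$ is within $2T^3\varepsilon$ of
$V\otimes V$. Lemma 3(b) gives a list of at most $\exp(C\Lambda^4M)$
positive matrices that does not depend on $p$. One of them satisfies
$F\le\tilde F\le F+4T^{-5}$.

Put $\alpha=(y+1)F(y+1,z)$ and $\beta=(z+1)F(y,z+1)$. By Lemma 1 and
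(\ref{id}), the vertices with $n_\lambda\le M$ contribute
\[
\sum_{y+z<M}\bigl[-\alpha\ln h(y,z)-\beta\ln(1-h(y,z))\bigr]
\]
to $T\,r^t(p\|h_\Gamma)$, minus a finite term free of $h$. Define
$\tilde\alpha,\tilde\beta$ from $\tilde F$ in the same way. Let
$\tilde h=\tilde\alpha/(\tilde\alpha+\tilde\beta)$ for $y+z<M$, and let
$\tilde h$ be the Laplace rule otherwise. At $\tilde h$ each summand
exceeds its infimum by at most
\[
(\alpha+\beta)\ln\frac{\tilde\alpha+\tilde\beta}{\alpha+\beta}
\le\tilde\alpha+\tilde\beta-\alpha-\beta\le4T^{-4}.
\]
Each vertex with $n_\lambda>M$ contributes at most 1, by the bound for
the Laplace rule. The expected number of these vertices is at most
$TL/M$. Hence
\[
r^t(p\|\tilde h_\Gamma)\le\inf_hr^t(p\|h_\Gamma)+1/T+L/M.
\]

Give weight $1/2$ to $L_\Gamma$. Divide the rest equally among the values
of $M$, and then equally among the rules in the list for $M$. Let
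$\gamma_c$ be the predictor of Theorem 1. Then (ii) holds, and for every
$M$
\[
r^t(p\|\gamma_c)\le\inf_hr^t(p\|h_\Gamma)+L/M+C\Lambda^8M/t.
\]
The choice $M=\lceil\sqrt{Lt}/\Lambda^4\r\rceil$ gives (i).

{\it The converse.} Let $l$ be the largest integer with
$4\Lambda N^4(4l+4)\le t$, where $N=2^l$. Then
$N^2\ge\sqrt t/(C\ln t)$. Put $\Delta=\Lambda N$, and identify the words
$u\in\{0,1\}^{2l}$ with the pairs $1\le i,j\le N$. The four letters
$1^{2l+2}0uv$ with $v=00,01,10,11$ get the values
\[
tp=i\Delta,\quad j\Delta,\quad(4N-i-j)\Delta,\quad0.
\]
These add up to $\Theta=4\Lambda N^4$, and the letter 0 gets $t-\Theta$.
The average length is $1+(4l+4)\Theta/t\le2$. Apply Lemma 4 to the $N^2$
pairs with $v=00,01$. For one of the resulting sources the given
predictor has redundancy at least $N^2/(Ct)$.

It remains to find a good rule for that source. Before the moves, $t$
times the probability of any vertex belongs to the set
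\[
\{0,\Delta,\ldots,4N\Delta\}\cup\{8N\Delta,16N\Delta,\ldots,\Theta\}
\cup\{t-\Theta\}.
\]
The square roots of these numbers are at least $\sqrt\Lambda/4$ apart,
and a move changes a square root by less than 1. By (\ref{root}), rounding
the square root of a count recovers the original value except with
probability $t^{-5}$.

The two original values at the sons of $\lambda$ determine
$\phi_\lambda$. This is clear at the vertices where no move is possible.
Each of the other vertices has its own pair $(i\Delta,j\Delta)$, and this
pair occurs nowhere else, because every remaining vertex of positive
probability has a son with value at least $2N\Delta$. Let $h$ round both
counts and return the corresponding $\phi$, moved into
$[t^{-2},1-t^{-2}]$, or $1/2$ if there is none. By the chain rule,
$r^t(p\|h_\Gamma)\le CL(t^{-2}+t^{-5}\ln t)\le Ct^{-2}$. This proves
Theorem 3.

\end{document}
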